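\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{stmaryrd}
\usepackage{fullpage}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\ind}[1]{\llbracket {#1} \rrbracket}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sh}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Rall}{\underline{\mathcal{R}}^{\star}}
\newcommand{\Rprop}{\underline{\mathcal{R}}^{\mathrm{prop}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\He}{\mathrm{He}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Minimax Rates for Cost Sensitive Classification over Every VC Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

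\begin{document}

\maketitle

\begin{abstract}
Kamalaruban and Williamson \cite{kw} proved a minimax lower bound for cost-sensitive classification under a Massart margin condition. It came without a matching upper bound, and even for equal costs the known bounds for a general VC class can differ by a logarithmic factor. We determine the minimax risk up to absolute constants, for every class of finite VC dimension $V\ge2$ and every cost, margin and sample size. Apart from $V$, the class enters only through two counts: the numbers of labelings of a sample with at most $V$ positive labels and with at most $V$ negative labels. The rate is attained by a majority vote of three empirical risk minimizers, or for very small samples by a constant classifier.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

This paper concerns binary classification when a false positive costs $c\in(0,1)$ and a false negative costs $\bar c=1-c$. Unequal costs are the usual situation in screening and detection tasks \cite{elkan}, and one would like to know how they change the amount of data needed.

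Suppose that the Bayes classifier lies in a class $\cF$ of VC dimension $V\ge2$, and that the conditional probability of a positive label stays at distance at least $h$ from $c$. Write $\kappa=\min(c,\bar c)$. Kamalaruban and Williamson \cite{kw} showed that for $n\ge V$ examples and $0\le h\le\kappa$, the minimax risk is at least a constant times
\begin{equation}
\label{eq:kw}
\kappa\cdot\min\left(\sqrt{\frac{\kappa V}{n}},\ \frac{\kappa V}{nh}\right).
\end{equation}
The leading factor $\kappa$ can be removed by a routine use of Assouad's method. The resulting bound is still not the minimax rate, since under a margin condition the rate is not a function of $V$ alone. Our aim is to find the rate for each individual class.

\paragraph{Minimax Bounds under a Margin Condition}
Most earlier work treats $c=\frac12$, with the margin normalized as $H=2h\in[0,1]$.
\begin{itemize}
\item For $nH^2\ge V$, Massart and N\'ed\'elec \cite{mn} proved a lower bound of order $\frac{V}{nH}$ and an upper bound of order $\frac{V}{nH}\log\frac{enH^2}{V}$. For rich classes such as half-spaces, they showed that the upper bound is sharp apart from a factor $1-H$.
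\item The logarithm can be refined using Alexander's capacity or the star number \cite{gk,hy,hanneke}. The closest work to ours is that of Zhivotovskiy and Hanneke \cite{zh}, who bound the risk of empirical risk minimization by a fixed point of local empirical entropies. Their lower bound needs a regularity assumption on the class, and it matches when $H$ is bounded away from $0$ and $1$.
\item For the related asymmetric problem of learning from positive and unlabeled data, Coudray et al.\ \cite{coudray} obtained bounds that match up to a logarithm.
\end{itemize}
Logarithmic gaps were recently closed for agnostic learning with a given optimal error \cite{mqz} and for Tsybakov noise with exponent in $(0,1)$ \cite{hwx}. Those rates depend on the class only through $V$, and they do not settle the Massart case.

We show (Theorem~\ref{thm:main}) that the minimax risk is of order $\min(\kappa,\sqrt{\kappa V/n})$ when $m:=nh^2/\kappa$ is less than $V$, and that otherwise it is of order
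\[
\frac{\kappa}{nh}\left(V+\frac{\Lambda_+(m)}{\log\frac{ec}{c-h}}+\frac{\Lambda_-(m)}{\log\frac{e\bar c}{\bar c-h}}\right).
\]
Here $\Lambda_\pm(m)$ is the logarithm of the largest number of labelings with at most $V$ labels equal to $\pm1$ that $\cF$ induces on at most $m$ points. All constants are absolute, and no richness or regularity of $\cF$ is assumed. To our knowledge the result is new even for $c=\frac12$.

The lower bound holds for all learning rules. In particular it holds for the \emph{proper} rules considered in \cite{kw}, which output a member of $\cF$. The upper bound uses a rule that need not be proper, and this cannot be avoided in general. For proper rules we find the rate of each class when the margin is moderate, and the worst rate over classes of dimension $V$ for all margins (Theorem~\ref{thm:proper}).

The main new steps are two combinatorial statements. The first shows that the number of traces of size at most $V$ controls the number of traces of any larger size (Lemma~\ref{lem:sauer}). The second shows that the points can be weighted so that a constant fraction of the entropy of these traces appears at a single scale (Proposition~\ref{prop:weights}). The second statement is what removes the need for assumptions on the class.

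Section~\ref{sec:preliminaries} defines the problem and the functions $\Lambda_\pm$. Section~\ref{sec:hardness} gives the lower bounds, the upper bounds and the main theorem, and Section~\ref{sec:conclusion} lists questions that remain. All proofs are in Appendix~\ref{sec:proofs}, and the facts about VC classes that we quote are in Appendix~\ref{sec:vc}.

\section{Preliminaries and Background}
\label{sec:preliminaries}

We fix the learning problem, recall the divergence inequalities used for lower bounds, and introduce the complexity measure.

\subsection{Notation}

Logarithms are natural. We write $[k]=\{1,\dots,k\}$, $x\wedge y=\min(x,y)$, $x\vee y=\max(x,y)$, $x^+=x\vee0$ and $x^-=(-x)\vee0$. The indicator of a statement is $\ind{\cdot}$. For a vector $\xi$ and a set $A$ of its coordinates, $\xi(A)=\sum_{i\in A}\xi_i$. The letter $C$ denotes an absolute constant that may change from line to line, and $a\asymp b$ means $a/C\le b\le Ca$.

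\subsection{Cost-sensitive Binary Classification}

Let $P$ be a distribution of $(X,Y)\in\cX\times\{-1,1\}$, with marginal $M$ on $\cX$ and $\eta(x)=\PP[Y=1\mid X=x]$. The error function is
\[
d_c(y,\hat y)=\ind{\hat y\ne y}\,\big(\bar c\,\ind{y=1}+c\,\ind{y=-1}\big).
\]
Throughout, $\cF\subseteq\{-1,1\}^{\cX}$ has VC dimension $2\le V<\infty$, $\kappa=c\wedge\bar c$ and $h\in[0,\kappa]$. Let $\Theta_{h,\cF}$ be the set of all $P$ for which some $f^\star\in\cF$ satisfies
\begin{equation}
\label{eq:margin}
f^\star(X)\,(\eta(X)-c)\ge h\quad\text{almost surely.}
\end{equation}
Thus $\cF$ contains a Bayes classifier and $|\eta(X)-c|\ge h$. This is the model of \cite{kw}, apart from tie-breaking when $h=0$. Our lower bounds use no ties, so the results hold under either convention. The regret of a classifier $f$ is (see \cite{scott})
\begin{equation}
\label{eq:regret}
\Delta(P,f):=\E\, d_c(Y,f(X))-\E\, d_c(Y,f^\star(X))=\int|\eta-c|\,\ind{f\ne f^\star}\,dM .
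\end{equation}
The minimax risk is
\[
\Rall(\cF):=\inf_{\hat f}\ \sup_{P\in\Theta_{h,\cF}}\E\,\Delta(P,\hat f),
\]
where $\hat f$ ranges over the randomized rules that map $n$ independent examples from $P$ to a classifier. Restricting the infimum to rules with values in $\cF$ gives $\Rprop(\cF)\ge\Rall(\cF)$. The bound \eqref{eq:kw} is stated in \cite{kw} for $\Rprop(\cF)$.

An empirical risk minimizer (ERM) is a deterministic rule that returns a minimizer of $\sum_i d_c(Y_i,f(X_i))$ over $\cF$. We make the usual assumption that the suprema and rules below are measurable. It suffices that $\cF$ have a countable subclass with the same restrictions to finite sets, from which the minimizers are selected measurably.

The rate is expressed through
\begin{equation}
\label{eq:parameters}
m:=\frac{nh^2}{\kappa},\qquad L_+:=\log\frac{ec}{c-h},\qquad L_-:=\log\frac{e\bar c}{\bar c-h}.
\end{equation}
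We have $L_\pm\in[1,\infty]$, and a term divided by $\infty$ is zero.

\subsection{Divergences}

We use the squared Hellinger distance $\He^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, the Kullback--Leibler divergence $\KL$, and the $\chi^2$-divergence. The following facts are standard \cite[Chapter 2]{tsybakov}. The divergence $\KL$ is additive over products and is at most $\chi^2$. For every event $G$,
\begin{align}
|P^n(G)-Q^n(G)|&\le\sqrt{n\,\He^2(P,Q)},\label{eq:hellinger}\\
P(G)\log\frac1{Q(G)}&\le\KL(P,Q)+\log2.\label{eq:fano}
\end{align}
The second inequality is the form of Fano's inequality obtained by applying data processing to the indicator of $G$.

\subsection{Shallow Growth Functions}

In this subsection $\cA$ is a nonempty family of subsets of a ground set, of VC dimension at most $V$. Its \emph{traces} on a set $T$ form the family $\cA_{|T}=\{A\cap T:A\in\cA\}$.

\begin{definition}
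For real $t,r\ge0$, let
\[
\Sh_\cA(t,r):=\max_{|T|\le t}\big|\{B\in\cA_{|T}:|B|\le r\}\big|,\qquad \Lambda_\cA(t):=\log\Sh_\cA(t,V).
\]
We call $\Lambda_\cA$ the shallow growth function of $\cA$. We write $\Lambda_+$ for the shallow growth function of $\{f^{-1}(1):f\in\cF\}$, and $\Lambda_-$ for that of $\{f^{-1}(-1):f\in\cF\}$.
\end{definition}

Up to normalization, $\Sh_\cA$ is the shallow-cell complexity of computational geometry \cite{chan}. Kupavskii and Zhivotovskiy \cite{kz} used it to bound local packing numbers from above. Counting subsets gives
\begin{equation}
\label{eq:trivial}
\Lambda_\cA(t)\le V\log2\quad(t\le V),\qquad \Lambda_\cA(t)\le V\log\frac{et}{V}\quad(t\ge V).
\end{equation}
The next two lemmas control $\Sh_\cA$ in each of its arguments.

\begin{lemma}
\label{lem:scale}
For $t>0$ and $u\ge0$,
\[
\Lambda_\cA(u)\le\Lambda_\cA(t)+3V+V\log(1+u/t).
\]
In particular, if $u\ge0$ is random and $\E u\le t$, then $\E\Lambda_\cA(u)\le\Lambda_\cA(t)+4V$.
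\end{lemma}

\begin{lemma}
\label{lem:sauer}
For $t\ge0$ and $r\ge V$,
\[
\log\Sh_\cA(t,r)\le2\Lambda_\cA(t)+2V\log\frac{4r}{V}.
\]
\end{lemma}

Lemma~\ref{lem:sauer} resembles the Clarkson--Shor bound for geometric configurations \cite{cs}, but it assumes only a bound on the VC dimension. Combined with the shallow packing lemma \cite{deg,mustafa}, it gives the following estimate.

\begin{lemma}
\label{lem:packing}
Suppose that the ground set has $N\ge1$ points, and let $0<\delta\le r$. If the members of $\cP\subseteq\cA$ have size at most $r$, and any two of them differ in at least $\delta$ points, then
\[
\log|\cP|\le2\Lambda_\cA(VN/r)+CV\log(er/\delta).
\]
\end{lemma}

Two observations will be used repeatedly. First, let $(x_i)_{i\in I}$ be finitely many points of $\cX$, possibly with repetitions. The family $\{\{i\in I:f(x_i)=1\}:f\in\cF\}$ has VC dimension at most $V$ and shallow growth function at most $\Lambda_+$, because merging repeated points keeps traces distinct and does not increase their sizes. Second, reversing all labels preserves the problem while exchanging $(c,\Lambda_+,L_+)$ with $(\bar c,\Lambda_-,L_-)$.

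\section{Hardness of the Cost-sensitive Classification Problem}
\label{sec:hardness}

We approach the main theorem through two auxiliary problems. The lower bound comes from estimating an unknown small set, and the upper bound comes from recovering the Bayes labels of the training points.

\subsection{Minimax Lower Bounds via Set Estimation}

Fano's method needs many alternatives that are close to a common reference, and such that no single estimate is accurate for more than a few of them. A large family of small sets need not have this property under the Hamming distance, since its entropy may be spread over many scales. A suitable weighting of the points repairs this.

\begin{proposition}
\label{prop:weights}
Let $\cA$ be a family of subsets of a finite set $U$, each of size at most $V$, with $\lambda:=\log|\cA|\ge64V$. There are weights $\omega:U\to[0,\infty)$, a nonempty subfamily $\cB\subseteq\cA$ and a number $W\in[\lambda/2,\lambda]$ such that
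\begin{enumerate}
\item $\omega(U)\le2|U|$, and $\omega(B)=W$ for every $B\in\cB$;
\item for every $E\subseteq U$, at most $e^{-\lambda/4}|\cB|$ sets $B\in\cB$ satisfy $\omega(B\triangle E)\le W/2$.
\end{enumerate}
\end{proposition}

Using $\omega$ to define the marginal distribution gives part (b) below. Part (a) uses the hypercube construction of \cite{mn,kw}. The extra factor $\kappa$ in \eqref{eq:kw} arises from weighting neighboring hypotheses by $c$ and $\bar c$, and it disappears when they are weighted equally.

\begin{proposition}
\label{prop:lower}
Let $n\ge1$.
\begin{enumerate}
\item[(a)] If $m<V$, then $\Rall(\cF)\ge\frac1{128}\big(\kappa\wedge\sqrt{\kappa V/n}\big)$. If $m\ge V$, then $\Rall(\cF)\ge\frac{\kappa V}{128\,nh}$.
\item[(b)] If $m\ge V$ and $\Lambda_+(m)\ge65V$, then
\[
\Rall(\cF)\ge\frac{\kappa}{4096\,nh}\cdot\frac{\Lambda_+(m)}{L_+}.
\]
The same statement holds with $\Lambda_-$ and $L_-$.
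\end{enumerate}
\end{proposition}

\subsection{Upper Bounds via Label Recovery}

The basic tool is a maximal inequality for sums with negative drift. Such offset processes were studied in \cite{lrs} and applied to classification in \cite{zh}. The bound below involves only the shallow growth function, and it improves as the drift becomes dominant.

\begin{lemma}
\label{lem:offset}
Let $\cA$ be a nonempty family of subsets of a finite set $I$, of VC dimension at most $V$. Let $\gamma\in(0,1)$, and let $(\xi_i)_{i\in I}$ be independent random variables in $[-1,1]$ with $\E\xi_i=-\gamma\,\E|\xi_i|$. If $\gamma^2\sum_i\E|\xi_i|\le t$, then
\[
\E\max_{A\in\cA}\xi(A)^+\le\frac C\gamma\left(V+\frac{\Lambda_\cA(t)}{\log\frac e{1-\gamma}}\right).
\]
\end{lemma}

Fix $P\in\Theta_{h,\cF}$ and $f^\star$ as in \eqref{eq:margin}. Given $k$ examples, we measure the mistakes of $f$ on the training points by
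\begin{equation}
\label{eq:insample}
D_k(f):=\sum_{i=1}^kw(X_i,Y_i)\,\ind{f(X_i)\ne f^\star(X_i)},\qquad
w(x,y):=\frac{|\eta(x)-c|\;\ind{y=f^\star(x)}}{\PP[Y=f^\star(x)\mid X=x]}.
\end{equation}
The nonzero value of $w$ is $\frac{c-\eta}{1-\eta}\le c$ where $f^\star=-1$, and $\frac{\eta-c}{\eta}\le\bar c$ where $f^\star=1$. Hence, almost surely,
\begin{equation}
\label{eq:w}
0\le w\le1,\qquad\E[w(X,Y)\mid X]=|\eta(X)-c|.
\end{equation}
The weights appear only in the analysis. Define the rate
\begin{equation}
\label{eq:rate}
\psi(\cF):=\begin{cases}
\kappa\wedge\sqrt{\kappa V/n},&m<V,\\[4pt]
\dfrac{\kappa}{nh}\left(V+\dfrac{\Lambda_+(m)}{L_+}+\dfrac{\Lambda_-(m)}{L_-}\right),&m\ge V.
\end{cases}
\end{equation}

\begin{proposition}
\label{prop:recovery}
If $\hat f$ is an ERM trained on $k\le n$ examples, then $\E D_k(\hat f)\le C\,(n\psi(\cF)+V)$.
\end{proposition}

A single ERM can lose a logarithm in passing from the training points to new points. For noiseless labels, Aden-Ali, H{\o}gsgaard, Larsen and Zhivotovskiy \cite{ahlz}, building on Simon \cite{simon}, showed that a majority of three avoids this loss. We adapt their level set argument to weighted errors and to rules that do not fit the Bayes labels exactly.

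\begin{proposition}
\label{prop:majority}
Let $\hat f$ be a deterministic rule that maps $k$ examples to a member of $\cF$. Let $\hat f_{\mathrm{maj}}$ be the pointwise majority of its outputs on three independent samples of size $k$. Then
\begin{align}
k\,\E\Delta(P,\hat f)&\le2\,\E D_k(\hat f)+C\big(V+\Lambda_+(k)+\Lambda_-(k)\big),\label{eq:single}\\
k\,\E\Delta(P,\hat f_{\mathrm{maj}})&\le C\big(\E D_k(\hat f)+V\big).\label{eq:majority}
\end{align}
\end{proposition}

\subsection{Minimax Rates for Cost-sensitive Classification Problem}

The following theorem strengthens \eqref{eq:kw} and shows that the new bound is sharp for every class.

\begin{theorem}
\label{thm:main}
Let $\cF$ have VC dimension $2\le V<\infty$. For every $c\in(0,1)$, $h\in[0,c\wedge\bar c]$ and $n\ge1$,
\[
2^{-15}\,\psi(\cF)\ \le\ \Rall(\cF)\ \le\ C\,\psi(\cF),
\]
where $\psi(\cF)$ is given by \eqref{eq:rate} and $C$ is an absolute constant. If $n\kappa\ge V$, the upper bound is attained by the majority vote of an ERM run on three disjoint blocks of $\lfloor n/3\rfloor$ examples. If $n\kappa<V$, it is attained by a constant classifier. Neither rule depends on $h$.
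\end{theorem}

For $n\kappa\ge V$, the rate $\psi(\cF)$ is at least $1/\kappa$ times \eqref{eq:kw}, before the terms $\Lambda_\pm$ are counted. For $V\le n<V/\kappa$, it equals $\kappa$, whereas \eqref{eq:kw} is at most $\kappa^{3/2}$. Setting $c=\frac12$ and $H=2h$ gives, for every class and $nH^2\ge2V$,
\[
\Rall(\cF)\asymp\frac1{nH}\left(V+\frac{\Lambda_+(nH^2/2)+\Lambda_-(nH^2/2)}{\log\frac e{1-H}}\right).
\]
At $H=1$ this is the noiseless rate $V/n$ of \cite{hlw}. For familiar classes the shallow growth functions are easy to compute.

\begin{corollary}
\label{cor:examples}
Let $m\ge V$ and $d\ge2$.
\begin{enumerate}
\item[(a)] The supremum of $\Rall(\cF)$ over all classes of VC dimension $V$ is of order
\[
\frac{\kappa V}{nh}\left(1+\frac{\log(m/V)}{L_+\wedge L_-}\right).
\]
This is also the order of $\Rall(\cF)$ for affine half-spaces in $\mathbb R^d$, where $V=d+1$.
\item[(b)] For the classifiers whose positive region is an axis-parallel box in $\mathbb R^d$, where $V=2d$,
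\[
\Rall(\cF)\asymp\frac{\kappa V}{nh}\left(1+\frac{\log(m/V)}{L_+}\right).
\]
\end{enumerate}
\end{corollary}

By (a), when all rules are allowed, the factor $1-H$ multiplying the logarithm in the half-space bound of \cite{mn} can be replaced by $1/\log\frac e{1-H}$, and this is sharp. By (b), the hardness of a fixed class is not a function of $c\wedge\bar c$. For boxes with $h=\kappa$, the rate is $V/n$ when $c\le\frac12$, but $\frac Vn\log\frac{en\kappa}V$ when $c\ge\frac23$.

We finish with rules that must output a member of $\cF$.

\begin{theorem}
\label{thm:proper}
Let $n\ge V\ge2$.
\begin{enumerate}
\item[(a)] If $h\vee\sqrt{\kappa V/n}\le\kappa/\log(e/\kappa)$, then $\Rprop(\cF)\asymp\psi(\cF)$ for every class $\cF$ of VC dimension $V$, and every ERM attains this rate.
\item[(b)] For all $c\in(0,1)$ and $h\in[0,\kappa]$, with suprema over all classes of VC dimension $V$,
\[
\sup_\cF\Rprop(\cF)\ \asymp\ \sup_\cF\psi(\cF)+\frac Vn\log\frac{en}V .
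\]
\end{enumerate}
\end{theorem}

The last term is the known cost of proper learning with noiseless labels \cite{ao,bhmz}. It shows that the upper bound of Theorem~\ref{thm:main} cannot always be attained by a proper rule.

\section{Conclusion}
\label{sec:conclusion}

Theorem~\ref{thm:main} replaces the lower bound of \cite{kw} by the minimax rate of each VC class, as a joint function of the cost, the margin and the sample size. We have not resolved the following questions.
\begin{enumerate}
\item What is the order of $\Rprop(\cF)$ for an individual class outside the range of Theorem~\ref{thm:proper}(a)? This includes proper learning with noiseless labels, which is studied in \cite{bhmz}.
\item Our bounds are in expectation. Does the majority of three also have the optimal dependence on the confidence level, as it does for noiseless labels \cite{rz}?
\end{enumerate}

\appendix

\section{Proofs}
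\label{sec:proofs}

We omit the subscript $\cA$ when only one family is involved, and we write $\psi$ for $\psi(\cF)$.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:scale}}]
First let $t\ge V$, and put $s=\lfloor t\rfloor$, so that $s\ge V$ and $s\ge t/2$. Let $T$ attain $\Sh(u,V)$, and let $N=|T|\le u$. If $N\le s$, then $\Lambda(u)\le\Lambda(t)$. Otherwise, a uniformly random $s$-subset of $T$ contains any fixed set of at most $V$ points of $T$ with probability at least
\[
\binom sV\Big/\binom NV\ge\Big(\frac s{eN}\Big)^V\ge\Big(\frac t{2eu}\Big)^V .
\]
The traces on $T$ that lie inside this subset are distinct traces on it. In both cases,
\[
\Lambda(u)\le\Lambda(t)+V\log\big(2e(1+u/t)\big).
\]
If $t<V$, we apply this with $V$ in place of $t$ and use \eqref{eq:trivial} to get $\Lambda(u)\le V\log(4e(1+u/t))$. Since $\log(4e)<3$, the first claim follows. The second follows from Jensen's inequality, and it is trivial when $t=0$.
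\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sauer}}]
Color the points of a set with two colors, independently and uniformly. A trace of size at most $2V$ has at most $V$ points of each color with probability at least $4^{-V}$, and it is determined by its restrictions to the two color classes. Hence
\begin{equation}
\label{eq:twocolors}
\Sh(t,2V)\le4^V\,\Sh(t,V)^2 .
\end{equation}
This proves the lemma for $r\le2V$.

Define a nonincreasing function on the integers by $g(k)=1$ for $k\le2V$ and $g(k)=1/\binom k{2V}$ for $k>2V$. Then
\begin{equation}
\label{eq:g}
k\,\big(g(k-1)-g(k)\big)=2V\,g(k-1)\,\ind{k>2V}.
\end{equation}
Let $\phi(T)=\sum_{B\in\cA_{|T}}g(|B|)$. On sets of size at most $t$ this function takes finitely many values, so it has a maximizer $T$ among them. Put $\cB=\cA_{|T}$ and $u(B)=g(|B|-1)$. Deleting a point $x\in T$ identifies exactly those pairs of traces that differ only at $x$. Therefore
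\[
0\ge\phi(T\setminus\{x\})-\phi(T)
=\sum_{B\in\cB:\,x\in B}\big(g(|B|-1)-g(|B|)\big)-\sum_{B\in\cB:\,x\in B,\ B\setminus\{x\}\in\cB}u(B).
\]
In the last sum, $u(B)=u(B)\wedge u(B\setminus\{x\})$. Summing over $x$, and using \eqref{eq:g} and the edge bound \eqref{eq:edges}, we get
\[
2V\sum_{B\in\cB:\,|B|>2V}u(B)\le V\sum_{B\in\cB}u(B).
\]
Thus the sets of size at most $2V$, on which $u=1$, carry at least half of the total weight $u$. Since $g(|B|)\le u(B)$, it follows that $\phi(T)\le2\,\Sh(t,2V)$.

By maximality, this bound on $\phi$ holds for every set of at most $t$ points. For $r\ge2V$, each trace of size at most $r$ contributes at least $(er/2V)^{-2V}$ to $\phi$. With \eqref{eq:twocolors} this gives
\[
\Sh(t,r)\le2\Big(\frac{er}{2V}\Big)^{2V}4^V\,\Sh(t,V)^2\le\Big(\frac{4r}V\Big)^{2V}\Sh(t,V)^2,
\]
because $(4/e)^2>2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:packing}}]
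We need the shallow packing lemma with explicit dependence on $V$, and derive it from the one-inclusion predictor. This route to packing bounds is taken in \cite{kz}.

Draw $s=\lfloor16VN/\delta\rfloor$ points independently and uniformly, and let $T$ be the set of points drawn. For $A\in\cP$, let $\hat A$ be the output of the predictor of Theorem~\ref{thm:hlw}(b) on this sample labeled by $A$. Then $\E|\hat A\triangle A|\le\delta/8$ and $\E|A\cap T|\le16Vr/\delta$. By Markov's inequality, with probability at least $\frac12$ we have both
\[
|\hat A\triangle A|<\delta/2\qquad\text{and}\qquad|A\cap T|\le64Vr/\delta .
\]
Fix a sample for which at least half of the members of $\cP$ satisfy both inequalities. These members have distinct traces on $T$, since two sets with the same trace have the same $\hat A$ and would differ in fewer than $\delta$ points. Hence $|\cP|\le2\,\Sh(16VN/\delta,\,64Vr/\delta)$. Now apply Lemma~\ref{lem:sauer}, and then Lemma~\ref{lem:scale} with $t=VN/r$.
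\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:weights}}]
Put $\beta=1+\lambda/V$.

\textbf{Reduction to words:}
At least $|\cA|/(V+1)>1$ members of $\cA$ have a common size $r$, so $1\le r\le V$. As in \cite{ek}, partition $U$ uniformly at random into parts $U_1,\dots,U_r$. An $r$-set has one point in each part with probability $r!/r^r\ge e^{-r}$. So for some partition, the family $\cA_1$ of members of $\cA$ with exactly one point in each part satisfies
\[
\lambda_1:=\log|\cA_1|\ge\lambda-\log(V+1)-r\ge\lambda-2V .
\]
We regard its members as words $a=(a_1,\dots,a_r)$ with $a_k\in U_k$.

\textbf{Construction of the weights:}
Let $N_k(a)$ be the number of words of $\cA_1$ that agree with $a$ in the first $k$ letters. Then $N_0(a)=|\cA_1|$ and $N_r(a)=1$. Define the profile of $a$ to be the vector with entries
\[
\left\lfloor\log\frac{N_{k-1}(a)}{N_k(a)}\right\rfloor,\qquad k\in[r].
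\]
These are nonnegative integers, and by telescoping their sum lies in $[\lambda_1-r,\lambda_1]\subseteq[\lambda/2,\lambda]$. There are at most $\binom{\lfloor\lambda\rfloor+V}V\le(e\beta)^V$ profiles. Let $(v_1,\dots,v_r)$ be a most frequent one, let $\cA_2$ be the set of words having it, and let $W=\sum_kv_k$.

Split each $U_k$ into $v_k+1$ blocks, possibly empty, of size at most $\lceil|U_k|/(v_k+1)\rceil$. By the arithmetic-geometric mean inequality, there are $\prod_k(v_k+1)\le\beta^V$ ways to choose one block from each part. Choose blocks $U_k'\subseteq U_k$ so that $\cB:=\cA_2\cap(U_1'\times\dots\times U_r')$ is largest. Then
\begin{equation}
\label{eq:sizeB}
\log|\cB|\ge\lambda-3V-2V\log\beta .
\end{equation}
Set $\omega=v_k$ on $U_k'$, and $\omega=0$ outside the chosen blocks. Every member of $\cB$ has weight $W$. Since $\lambda\le|U|$, we also have $\omega(U)\le\sum_k(|U_k|+v_k)\le2|U|$.

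\textbf{Counting the sets near $E$:}
Suppose that $B=(a_1,\dots,a_r)\in\cB$ satisfies $\omega(B\triangle E)\le W/2$. Let $J=\{k:E\cap U_k'\ne\{a_k\}\}$. For each $k\in J$ the set $B\triangle E$ meets $U_k'$, so $\sum_{k\in J}v_k\le W/2$.

Fix $J$, and count the possible words letter by letter. If $k\notin J$, then $E$ determines $a_k$. If $k\in J$, the profile forces $N_k(a)>e^{-v_k-1}N_{k-1}(a)$. Given the preceding letters, at most $e^{v_k+1}$ letters have this property, because the counts $N_k$ of the possible continuations add up to $N_{k-1}$. Summing over $J$, the number of such $B$ is at most
\[
2^re^{W/2+r}\le e^{\lambda/2+2V}.
\]
By \eqref{eq:sizeB}, their proportion in $\cB$ is at most $\exp(-\lambda/2+5V+2V\log\beta)$. This is at most $e^{-\lambda/4}$, since $5+2\log(1+x)\le x/4$ for $x=\lambda/V\ge64$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lower}}]
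(a) Let
\begin{equation}
\label{eq:s}
s:=\begin{cases}\kappa\wedge\sqrt{\kappa V/n},&m<V,\\ h,&m\ge V.\end{cases}
\end{equation}
Then $s>0$ and $h\le s\le\kappa$. Let $x_1,\dots,x_V$ be shattered by $\cF$, and put $p=\frac1V\wedge\frac\kappa{16ns^2}$. For $b\in\{-1,1\}^{V-1}$ define $P_b$ as follows. Each $x_i$ with $i<V$ has mass $p$ and $\eta(x_i)=c+b_is$. The point $x_V$ has the remaining mass and $\eta(x_V)=0$. Then $P_b\in\Theta_{h,\cF}$. If $b$ and $b'$ differ in one coordinate, then
\[
\He^2(P_b,P_{b'})=2p\left(1-\sqrt{c^2-s^2}-\sqrt{\bar c^2-s^2}\right)\le2p\left(\frac{s^2}c+\frac{s^2}{\bar c}\right)\le\frac{4ps^2}\kappa\le\frac1{4n},
\]
where we used $\sqrt{a^2-s^2}\ge a-s^2/a$ for $a\ge s$. Let $b$ be uniform. By \eqref{eq:hellinger}, every rule has $\hat f(x_i)\ne b_i$ with probability at least $\frac14$, for each $i<V$. By \eqref{eq:regret},
\[
\Rall(\cF)\ge\frac{(V-1)ps}4\ge\frac18\left(s\wedge\frac{\kappa V}{16ns}\right).
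\]
The claim follows, because $\kappa V/(ns)\ge s$ when $m<V$, and $\kappa V/(ns)\le s$ when $m\ge V$.

(b) By reversing the labels, it suffices to treat $\Lambda_+$. We may assume $h<c$, since otherwise $L_+=\infty$.

\textbf{Construction of the distributions:}
Choose a set $T$ of at most $m$ points that attains $\Lambda_+(m)$, and a point $x_0\in T$. At least half of the labelings counted by $\Lambda_+(m)$ give $x_0$ the same label $y_0$. Let $\cA$ consist of their positive sets restricted to $U=T\setminus\{x_0\}$. These sets are distinct, so $\lambda=\log|\cA|\ge\Lambda_+(m)-\log2$. In particular $\lambda\ge64V$ and $\lambda\ge\Lambda_+(m)/2$.

Take $\omega$, $\cB$ and $W$ from Proposition~\ref{prop:weights}, and let $\tau=1/(256\,mL_+)$. Give each $x\in U$ the mass $\tau\omega(x)$. The total is at most $2m\tau<1$. Put the remaining mass on $x_0$, with deterministic label $y_0$. For $B\subseteq U$, let $P_B$ be the distribution with $\eta=c+h$ on $B$ and $\eta=c-h$ on $U\setminus B$. For $B\in\cB$ we have $P_B\in\Theta_{h,\cF}$. The distribution $P_\emptyset$ serves only as a reference, and need not belong to the model.

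\textbf{Bounding the divergence:}
Let $\mathrm{kl}$ be the Kullback--Leibler divergence of $\mathrm{Bernoulli}(c+h)$ with respect to $\mathrm{Bernoulli}(c-h)$. If $h\le c/2$, the $\chi^2$ bound and $c\bar c\ge\kappa/2$ give
\[
\mathrm{kl}\le\frac{4h^2}{(c-h)(\bar c+h)}\le\frac{16h^2}\kappa .
\]
If $h>c/2$, dropping the nonpositive term of the divergence gives
\[
\mathrm{kl}\le(c+h)\log\frac{c+h}{c-h}\le2cL_+\le\frac{8h^2L_+}\kappa .
\]
Hence, for every $B\in\cB$,
\[
\KL(P_B^n,P_\emptyset^n)=n\tau W\,\mathrm{kl}\le16\,mL_+\tau\lambda=\lambda/16 .
\]

\textbf{Applying Fano's inequality:}
Fix a rule $\hat f$, and let $E=\{x\in U:\hat f(x)=1\}$. Let $B$ be uniform on $\cB$. Write $\PP$ for the law of $(B,E)$ when the sample is drawn from $P_B^n$, and $\mathbb Q$ for its law when the sample is drawn from $P_\emptyset^n$. By data processing, $\KL(\PP,\mathbb Q)\le\lambda/16$.

Consider the event $G=\{\omega(B\triangle E)\le W/2\}$. Under $\mathbb Q$ the sets $B$ and $E$ are independent, so $\mathbb Q(G)\le e^{-\lambda/4}$. By \eqref{eq:fano}, $\PP(G)\le\frac14+\frac{4\log2}\lambda\le\frac12$. Since $\Delta(P_B,\hat f)\ge h\tau\,\omega(B\triangle E)$, we conclude that
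\[
\Rall(\cF)\ge\frac{h\tau W}4\ge\frac{h\,\Lambda_+(m)}{4096\,mL_+}=\frac\kappa{4096\,nh}\cdot\frac{\Lambda_+(m)}{L_+}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:offset}}]
Write $\ell=\log\frac e{1-\gamma}\ge1$ and $Z=\max_A\xi(A)^+$.

\textbf{Reduction to signs:}
Independently for each $i$, replace $\xi_i$ by its sign with probability $|\xi_i|$, and by $0$ otherwise. The new vector has conditional mean $\xi$, so by Jensen's inequality this does not decrease $\E Z$. Its $i$-th entry equals $\pm1$ with probability $\frac{1\mp\gamma}2\E|\xi_i|$.

Condition on the set of nonzero entries, and let $N$ be its size. These entries are then independent signs with mean $-\gamma$. Also $\E[\gamma^2N]\le t$, and restricting $\cA$ to a subset does not increase $\Lambda$. By Lemma~\ref{lem:scale}, it is therefore enough to prove that
\begin{equation}
\label{eq:signs}
\E Z\le\frac C\gamma\left(V+\frac{\Lambda(\gamma^2N)}\ell\right)
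\end{equation}
when $\xi$ consists of $N\ge1$ independent signs with mean $-\gamma$.

\textbf{The case $\ell<16$:}
Let $\zeta_i=\xi_i+\gamma$, $\Psi=V+\Lambda(\gamma^2N)$ and $r_0=\Psi/\gamma^2$. For $r\ge r_0$, let $\cA_r$ consist of the members of $\cA$ of size at most $r$. Let $G_r=\max_{A\in\cA_r}|\zeta(A)|$, with $G_r=0$ if $\cA_r$ is empty. We bound $G_r$ by chaining.

For $j\ge0$, let $\cP_j$ be a maximal subfamily of $\cA_r$ whose members differ pairwise in at least $r2^{-j}$ points. Since $VN/r\le\gamma^2N$, Lemma~\ref{lem:packing} gives $\log|\cP_j|\le C\Psi(j+1)$. For $A\in\cA_r$ choose $A_j\in\cP_j$ with $|A\triangle A_j|<r2^{-j}$, and put $A_{-1}=\emptyset$. Then $A_j=A$ for large $j$, and $|A_j\triangle A_{j-1}|\le3r2^{-j}$. There are at most $e^{C\Psi(j+1)}$ pairs $(A_j,A_{j-1})$. For each pair, Hoeffding's inequality gives
\[
\PP\big[|\zeta(A_j)-\zeta(A_{j-1})|>x\big]\le2\exp\left(-\frac{x^2}{6r2^{-j}}\right).
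\]
By a union bound and integration, the maximum over these pairs has $L_4$ norm at most $C\sqrt{r2^{-j}\Psi(j+1)}$. Summing over $j$ gives $\|G_r\|_{L_4}\le C\sqrt{r\Psi}$.

Now put $r_k=2^kr_0$. Since $\xi(A)=\zeta(A)-\gamma|A|$, grouping the sets by size gives
\[
Z\le G_{r_0}+\sum_{k\ge1}\big(G_{r_k}-\gamma r_k/2\big)^+ .
\]
Using $(x-y)^+\le x^4/y^3$ for $x\ge0$ and $y>0$, we obtain
\[
\E Z\le C\sqrt{r_0\Psi}+C\sum_{k\ge1}\frac{\Psi^2}{\gamma^3r_k}\le\frac{C\Psi}\gamma .
\]
This implies \eqref{eq:signs}, as $\ell<16$.

\textbf{The case $\ell\ge16$:}
If $|A|=k$ and $\xi(A)>0$, then at least half of the signs in $A$ are positive. This has probability at most
\[
2^k\Big(\frac{1-\gamma}2\Big)^{k/2}=(2e^{1-\ell})^{k/2}\le e^{k(1-\ell/2)}.
\]
For $k\ge V$, Lemma~\ref{lem:sauer} shows that $\cA$ has at most $\exp(2\Lambda(N)+3k)$ members of size $k$, because $2\log(4x)\le3x$ for $x\ge1$. Let $k\ge k_0:=V+16\Lambda(N)/\ell$. The probability that some member of size $k$ has a positive sum is then at most
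\[
\exp\big(2\Lambda(N)+k(4-\ell/2)\big)\le\exp\big(2\Lambda(N)-k\ell/4\big)\le e^{-k\ell/8}\le e^{-2k}.
\]
Hence $\E Z\le k_0+\sum_{k\ge1}ke^{-2k}\le k_0+1$. Finally, $\gamma\ge\frac12$ in this case, so $\Lambda(N)\le\Lambda(\gamma^2N)+CV$ by Lemma~\ref{lem:scale}. This proves \eqref{eq:signs}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:recovery}}]
Condition on $X_1,\dots,X_k$, and write $\eta_i=\eta(X_i)$.

\textbf{Separating the two kinds of mistake:}
Define the independent variables
\[
\xi_i=d_c(Y_i,f^\star(X_i))-d_c(Y_i,-f^\star(X_i))+\tfrac12w(X_i,Y_i).
\]
The empirical risk of $\hat f$ is at most that of $f^\star$, so
\[
\tfrac12D_k(\hat f)\le\sum_{i:\,\hat f(X_i)\ne f^\star(X_i)}\xi_i\le Z_++Z_-,
\qquad
Z_\pm:=\max_{f\in\cF}\ \sum_{i:\,f^\star(X_i)=\mp1,\ f(X_i)=\pm1}\xi_i .
\]
By symmetry it suffices to bound $\E Z_+$. From now on $i$ ranges over the indices with $f^\star(X_i)=-1$, so that $\eta_i\le c-h$. If $Y_i=1$, then $\xi_i=\bar c$. If $Y_i=-1$, then $\xi_i=-c+\frac{c-\eta_i}{2(1-\eta_i)}\in[-c,-c/2]$. Hence
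\[
p_i:=\E\xi_i^+=\bar c\,\eta_i,\qquad q_i:=\E\xi_i^-=p_i+\frac{c-\eta_i}2>0 .
\]
Let $s$ be given by \eqref{eq:s}. Note that $s-h\le\psi$, since $s=\psi$ when $m<V$ and $s=h$ otherwise. If $s=c$, then $\E Z_+\le\sum_ip_i\le n(s-h)\le n\psi$, as required. So assume $s<c$.

\textbf{Equalizing the drift:}
Put
\[
p=\bar c\,(c-s)>0,\qquad q=p+\frac s2,\qquad\theta_i=\min\Big(1,\frac{p_i}p,\frac{q_i}q\Big),\qquad
\tilde\xi_i=\frac{\theta_ip}{p_i}\,\xi_i^+-\frac{\theta_iq}{q_i}\,\xi_i^-,
\]
with $0/0=0$. Both coefficients in $\tilde\xi_i$ lie in $[0,1]$. Therefore
\[
\E(\xi_i-\tilde\xi_i)^+=p_i-\theta_ip=\max\Big(p_i-p,\ 0,\ \frac{p_iq-pq_i}q\Big).
\]
We have $p_i-p\le\bar c\,(s-h)\le s-h$, and
\[
p_iq-pq_i=\frac{p_is-p(c-\eta_i)}2\le\frac{(p_i-p)s+p(s-h)}2\le(s-h)\,q .
\]
Thus $\E(\xi_i-\tilde\xi_i)^+\le s-h$. Replacing $\xi$ by $\tilde\xi$ therefore lowers $\E Z_+$ by at most $n(s-h)\le n\psi$.

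\textbf{Applying the maximal inequality:}
We have $\E|\tilde\xi_i|=\theta_i(p+q)$ and $\E\tilde\xi_i=-\gamma\,\E|\tilde\xi_i|$, where
\[
\gamma=\frac{q-p}{q+p}=\frac s{4p+s}\in(0,1).
\]
From $\kappa/2\le c\bar c\le4p+s\le5\kappa$ we get
\[
\frac1\gamma\le\frac{5\kappa}s,\qquad
\gamma^2\sum_i\E|\tilde\xi_i|\le\frac{ns^2}{2(4p+s)}\le\frac{ns^2}\kappa,\qquad
\frac1{1-\gamma}=\frac{4p+s}{4p}\ge\frac c{4(c-s)} .
\]
The last inequality implies $\log\frac{ec}{c-s}\le\log\frac e{1-\gamma}+\log4\le3\log\frac e{1-\gamma}$. Lemma~\ref{lem:offset} now gives
\[
\E Z_+\le n\psi+\frac{C\kappa}s\left(V+\frac{\Lambda_+(ns^2/\kappa)}{\log\frac{ec}{c-s}}\right).
\]
If $m\ge V$, then $s=h$ and the right side is at most $Cn\psi$. If $m<V$, then $ns^2/\kappa\le V$, so the bracket is at most $2V$ by \eqref{eq:trivial}. In that case $\kappa V/s$ equals either $V$ or $ns=n\psi$, and the right side is at most $C(n\psi+V)$.
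\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:majority}}]
Let $d\nu=|\eta-c|\,dM$, and let $\pi(x)=\PP[\hat f(x)\ne f^\star(x)]$, where the probability is over the sample. We first show that, for every measurable $R\subseteq\cX$ that does not depend on the sample,
\begin{equation}
\label{eq:region}
k\int_R\pi\,d\nu\le2\,\E D_k(\hat f)+C\big(V+\Lambda_+(k\nu(R))+\Lambda_-(k\nu(R))\big).
\end{equation}

\textbf{Error on a fixed region:}
Put $g_f(x,y)=w(x,y)\,\ind{x\in R,\ f(x)\ne f^\star(x)}$. Let $O_i=(X_i,Y_i)$, and let $O_1',\dots,O_k'$ be an independent sample. By \eqref{eq:w}, the left side of \eqref{eq:region} equals $\E\sum_ig_{\hat f}(O_i')$. Also $\sum_ig_{\hat f}(O_i)\le D_k(\hat f)$. Hence
\[
k\int_R\pi\,d\nu-2\,\E D_k(\hat f)\le\E\max_{f\in\cF}\sum_i\big(g_f(O_i')-2g_f(O_i)\big).
\]
We symmetrize as in \cite[Lemma 5]{zh}. Write $g'-2g=\frac32(g'-g)-\frac12(g'+g)$, exchange $O_i$ and $O_i'$ according to independent uniform signs $\epsilon_i$, and separate the two samples. The right side is then at most
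\[
4\,\E\max_{f\in\cF}\ \sum_{i:\,f(X_i)\ne f^\star(X_i)}\xi_i,\qquad\text{where }\ \xi_i=\frac{3\epsilon_i-1}4\,w(O_i)\,\ind{X_i\in R}.
\]
Given the sample, the $\xi_i$ satisfy the hypotheses of Lemma~\ref{lem:offset} with $\gamma=\frac13$ and $t=\sum_iw(O_i)\ind{X_i\in R}$. Apply that lemma separately to the indices with $f^\star(X_i)=-1$ and to those with $f^\star(X_i)=1$. This bounds the conditional expectation by $C(V+\Lambda_+(t)+\Lambda_-(t))$. Since $\E t=k\nu(R)$, Lemma~\ref{lem:scale} gives \eqref{eq:region}. Taking $R=\cX$ and using $\nu(\cX)\le1$ proves \eqref{eq:single}.

\textbf{Level sets:}
For $u\in(0,1)$ let $z_u=k\,\nu(\{\pi>u\})$, and put $\Gamma=\E D_k(\hat f)+V$. By \eqref{eq:trivial}, $\Lambda_\pm(z)\le C(V+V^{2/3}z^{1/3})$ for all $z\ge0$. So \eqref{eq:region} with $R=\{\pi>u\}$ gives
\[
u\,z_u\le C\big(\Gamma+\Gamma^{2/3}z_u^{1/3}\big).
\]
Either $z_u\le\Gamma$, or the second term on the right is the larger one. In both cases $z_u\le C\Gamma u^{-3/2}$.

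The majority disagrees with $f^\star$ at $x$ only if two of the three independent classifiers do. This has probability at most $3\pi(x)^2$. Therefore
\[
k\,\E\Delta(P,\hat f_{\mathrm{maj}})\le3k\int\pi^2\,d\nu=6\int_0^1u\,z_u\,du\le C\Gamma .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
\textbf{Lower bound:}
For $m<V$ this is Proposition~\ref{prop:lower}(a). For $m\ge V$, part (a) bounds the first of the three terms of $\psi$ by $128\,\Rall(\cF)$. Each of the other two terms is at most $65\cdot128\,\Rall(\cF)$. This follows from part (b) if $\Lambda_\pm(m)\ge65V$, and from part (a) and $L_\pm\ge1$ otherwise. Hence $\psi\le131\cdot128\,\Rall(\cF)\le2^{15}\,\Rall(\cF)$.

\textbf{Upper bound:}
If $n\kappa<V$, then $m\le n\kappa<V$ and $\psi=\kappa$. The constant classifier $1$ has expected cost at most $c$, and the constant classifier $-1$ has expected cost at most $\bar c$. So one of them has regret at most $\kappa$ for every $P$.

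If $n\kappa\ge V$, then $V/n\le\psi$ in both cases of \eqref{eq:rate}. Also $n\ge4$, so $k=\lfloor n/3\rfloor\ge n/6$. Proposition~\ref{prop:recovery} and \eqref{eq:majority} give, for every $P\in\Theta_{h,\cF}$,
\[
\E\Delta(P,\hat f_{\mathrm{maj}})\le\frac{C(n\psi+V)}k\le C\psi .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:examples}}]
By Theorem~\ref{thm:main}, it suffices to estimate $\Lambda_\pm(m)$ up to constant factors and additive terms of order $V$. The upper bound $V\log(em/V)$ of \eqref{eq:trivial} holds for every class.

(a) The class of all classifiers on $\mathbb N$ with at most $V$ positive points has $\Lambda_+(m)\ge\log\binom{\lfloor m\rfloor}V\ge V\log\frac m{2V}$. Its negation satisfies the same bound for $\Lambda_-$. This gives the supremum.

For half-spaces, take the points $(j,j^2,\dots,j^d)$ with $j\in[\lfloor m\rfloor]$, and let $k=\lfloor d/2\rfloor\in[V/4,V/2]$. For any set $J$ of $k$ indices, $\frac12-\prod_{i\in J}(j-i)^2$ is an affine function of the point, and it is positive exactly when $j\in J$. This function and its negative show that $\Lambda_\pm(m)\ge\log\binom{\lfloor m\rfloor}k\ge\frac V4\log\frac mV$.

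(b) Let $k=\lfloor d/2\rfloor\ge V/6$ and $N=\lfloor m/k\rfloor\ge m/V$. Take the points $j\,\mathbf e_{2i-1}+(N+1-j)\,\mathbf e_{2i}$ for $i\in[k]$ and $j\in[N]$, where $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis. For $j_1,\dots,j_k\in[N]$, consider the box $\prod_{i}\big([0,j_i]\times[0,N+1-j_i]\big)$, with an extra factor $[0,1]$ if $d$ is odd. It contains exactly the $k$ points indexed by $(i,j_i)$. Thus $\Lambda_+(m)\ge k\log N\ge\frac V6\log\frac mV$.

The complement of a box is a union of $2d=V$ half-spaces with fixed directions. Remove the points of a finite set that lie in these half-spaces, one direction at a time. At each step the possible removed sets are nested, so the removed set is determined by its size. A negative set of at most $V$ points is therefore determined by $V$ nonnegative integers with sum at most $V$. Hence $\Lambda_-(m)\le\log\binom{2V}V\le2V$.
\end{proof}

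\begin{proof}[\textbf{Proof of Theorem~\ref{thm:proper}}]
Theorem~\ref{thm:main} gives $\Rprop(\cF)\ge2^{-15}\psi$. By Proposition~\ref{prop:recovery} and \eqref{eq:single}, every ERM trained on all $n$ examples satisfies
\begin{equation}
\label{eq:erm}
\E\Delta(P,\hat f)\le C\left(\psi+\frac{V+\Lambda_+(n)+\Lambda_-(n)}n\right).
\end{equation}

(a) Let $s=h\vee\sqrt{\kappa V/n}$ and $t=ns^2/\kappa=m\vee V$. The hypothesis gives $h\le s\le\kappa/\log(2e)$, and hence $L_\pm\le2$. So in both cases of \eqref{eq:rate},
\[
\psi\asymp\frac\kappa{ns}\big(V+\Lambda_+(t)+\Lambda_-(t)\big).
\]
The hypothesis also gives
\[
\log\Big(1+\frac nt\Big)=\log\Big(1+\frac\kappa{s^2}\Big)\le\log\frac2\kappa+2\log\frac\kappa s\le\frac{3\kappa}s .
\]
By Lemma~\ref{lem:scale}, $\Lambda_\pm(n)\le\Lambda_\pm(t)+6V\kappa/s$. Thus the right side of \eqref{eq:erm} is at most $C\psi$.

(b) The upper bound follows from \eqref{eq:erm} and \eqref{eq:trivial}. For the lower bound it remains to find a class with $\Rprop(\cF)\ge\frac V{Cn}\log\frac{en}V$. We use a coupon collector argument as in \cite{ao,bhmz}. By symmetry we may assume $c\le\frac12$.

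Put $x=n/V\ge1$ and $N=\lceil4x/\log(ex)\rceil\le5x/\log(ex)$. Let $\cX=[V]\times[N+1]$, and let $\cF$ consist of the classifiers with exactly one negative point in each of the $V$ rows. Its VC dimension is $V$. Draw $f^\star$ uniformly from $\cF$, let $X$ be uniform on its $VN$ positive points, and let $Y=1$. This distribution lies in $\Theta_{h,\cF}$.

Fix a row, and let $u$ be the number of its positive points that are absent from the sample. Then
\[
\E u=N\Big(1-\frac1{VN}\Big)^n\ge Ne^{-2x/N}\ge\frac4e\cdot\frac{\sqrt{ex}}{\log(ex)}\ge2 .
\]
Given $f^\star$, the absences of distinct positive points are negatively correlated. So $\mathrm{Var}(u)\le\E u$, and Chebyshev's inequality gives $\PP[u\ge1]\ge\frac12$.

Given the sample, the negative point of $f^\star$ in this row is uniform among the $u+1$ unseen points. A proper rule therefore labels a positive point of the row as negative with probability at least $\frac14$. Each such mistake adds $\bar c/(VN)\ge1/(2VN)$ to the regret. Summing over the rows,
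\[
\Rprop(\cF)\ge\frac1{8N}\ge\frac V{40\,n}\log\frac{en}V .\qedhere
\]
\end{proof}

\section{VC Dimension}
\label{sec:vc}

A family $\cA$ shatters a finite set $T$ if every subset of $T$ is a trace of $\cA$. Its VC dimension is the largest size of a shattered set. The VC dimension of a class of classifiers is that of its positive sets, or equivalently of its negative sets. It does not increase on passing to a subfamily or to traces. We use the following two results about one-inclusion graphs.

\begin{theorem}[Haussler, Littlestone and Warmuth \cite{hlw}]
\label{thm:hlw}
Let $\cA$ be a family of subsets of a finite set $U$, of VC dimension at most $V$.
\begin{enumerate}
\item[(a)] At most $V|\cA|$ unordered pairs of members of $\cA$ differ in exactly one point.
\item[(b)] For each integer $s\ge0$ there is a deterministic map from labeled samples of size $s$ to subsets of $U$ with the following property. For every distribution $\mu$ on $U$ and every $A\in\cA$, its output $\hat A$ on $s$ independent points from $\mu$, labeled by membership in $A$, satisfies $\E\,\mu(\hat A\triangle A)\le2V/(s+1)$.
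\end{enumerate}
\end{theorem}

Let $u:\cA\to[0,\infty)$. Applying (a) to each subfamily $\{A:u(A)>y\}$ and integrating over $y>0$ gives the standard weighted form
\begin{equation}
\label{eq:edges}
\sum_{\{A,A'\}\subseteq\cA:\ |A\triangle A'|=1}u(A)\wedge u(A')\ \le\ V\sum_{A\in\cA}u(A).
\end{equation}

\end{document}
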